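# One Nat per Token: A Short Proof of the StepMerge Approximation Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The StepMerge estimator of Wang et al. (2025) scores a $T$-step trajectory of a masked diffusion language model with only $N$ model passes. Their main theorem bounds the resulting KL error on $L$ tokens by $L\log(T/N+1)+L\epsilon_{\rm block}$. Here, we prove this bound in half a page. Instead of accumulating error over steps and segments, we discard the segments and compute one entropy difference that depends only on the unmasking schedule. This also replaces $L\log(T/N+1)$ by $L$. The original paper defines the error in two ways, and we treat both. For the first, the bound holds under every schedule. For the second, it holds under the timing model of that paper, and counterexamples show that it cannot hold under arbitrary schedules.

## 1 Introduction

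Policy gradient methods for masked diffusion language models (DLMs) need the likelihood of a sampled trajectory, which in general costs one model pass per denoising step. In their d2 framework, Wang et al. (2025) lower this cost by grouping the $T$ steps into $N$ segments and reusing one pass throughout each segment. Their Theorem 4.1 states that, under a fixed schedule, the KL error of this approximation satisfies

$$
D_N\le L\log\Big(\frac TN+1\Big)+L\,\epsilon_{\rm block}, \tag{1}
$$

where $\epsilon_{\rm block}$ measures the drift of token predictions within a segment. Their argument has five lemmas. It treats two consecutive steps and then one segment through conditional mutual information, and finally sums over segments.

Here, we give a proof that handles the whole trajectory at once. The token values contribute at most $L\epsilon_{\rm block}$ by definition, so the only real question is the cost of predicting *when* tokens are revealed. StepMerge makes this prediction from an outdated state. Predicting from no state at all can only cost more, and that cost is at most one nat per token.

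This note contributes three things. (1) We give a self-contained proof of Eq. (1) with no auxiliary lemmas and no analysis of individual segments. (2) The same proof improves $\log(T/N+1)$ to the optimal absolute constant $1$. (3) We show that, when timing is counted in the error, fixing the number of tokens per step is not by itself enough for Eq. (1).

## 2 Background

Logarithms are natural, $H$ is Shannon entropy, and $0\log(1/0)=0$. The prompt and the model parameters are fixed and omitted from the notation.

### 2.1 Masked Diffusion Sampling

A state is a length-$L$ sequence over a finite vocabulary and a mask symbol. At each masked position $l$ of a state $\mathbf x$, the denoiser outputs a softmax distribution $\nu^l(\cdot\mid\mathbf x)$ over the vocabulary.

Sampling starts from the fully masked state $\mathbf x_T$. For $t=T-1,\dots,0$, a *schedule* draws a set $S_t$ of masked positions with probability $\tau_t(S_t\mid\mathbf x_{t+1})$. Each $l\in S_t$ is filled independently from $\nu^l(\cdot\mid\mathbf x_{t+1})$, which gives $\mathbf x_t$. Every position is revealed exactly once, so $S=(S_0,\dots,S_{T-1})$ is an ordered partition of the positions, with empty parts allowed. A trajectory has probability

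$$
P=\Lambda\prod_{t=0}^{T-1}\tau_t(S_t\mid\mathbf x_{t+1}),
\qquad
\Lambda=\prod_{t=0}^{T-1}\prod_{l\in S_t}\nu^l(\mathbf x_0^l\mid\mathbf x_{t+1}). \tag{2}
$$

All expectations and entropies are taken under $P$.

### 2.2 Fixed Schedules

**Definition 2.1.** A schedule is *fixed* if it has one of the following forms.

- **Independent.** At step $t$, each masked position $l$ is selected independently with a prescribed probability $\alpha_t^l$, where $\alpha_0^l=1$.
- **Uniform.** At step $t$, a uniformly random set of $k_t$ masked positions is selected, for prescribed $k_t$ with $\sum_t k_t=L$.

The timing distribution specified by Wang et al. (2025, Definition A.1) is the independent one, with $\alpha_t^l=\alpha_t$. Their Assumption A.4 additionally asks for exactly $k$ tokens per step, which our proof does not need. Independent coins have a constant sum only when they are deterministic, so we also include both natural ways to realize that assumption. These are any prescribed decoding order (take $\alpha_t^l\in\{0,1\}$) and a uniformly random order.

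### 2.3 The StepMerge Error

Let $B=T/N$ be an integer and put $b(t)=B(\lfloor t/B\rfloor+1)$. The segment containing step $t$ starts at the state $\mathbf x_{b(t)}$. StepMerge replaces $\Lambda$ by

$$
\widehat\Lambda=\prod_{t=0}^{T-1}\prod_{l\in S_t}\nu^l(\mathbf x_0^l\mid\mathbf x_{b(t)}).
$$

The drift constant is

$$
\epsilon_{\rm block}=\max\ \log\frac{\nu^l(v\mid\mathbf x_{t+1})}{\nu^l(v\mid\mathbf x_{b(t)})}.
$$

The maximum runs over trajectories of positive probability, steps $t$, positions $l$ masked in $\mathbf x_{t+1}$, and tokens $v$. Maximizing over more states would only weaken the bounds below.

Wang et al. (2025) give the error $D_N$ in two forms.

**Value form.** Their Section 3.2.2 compares the two products of token probabilities:

$$
D_N^{\rm val}=\mathbb E\log\big(\Lambda/\widehat\Lambda\big).
$$

This is the KL divergence from $P$ to the probability law $\widehat\Lambda\prod_t\tau_t(S_t\mid\mathbf x_{t+1})$, so it is nonnegative.

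**Joint form.** Their Appendix A.2 also predicts each set $S_t$ from the start of its segment, using the conditional law under $P$:

$$
Q=\widehat\Lambda\prod_{t=0}^{T-1}P(S_t\mid\mathbf x_{b(t)}),
\qquad
D_N^{\rm joint}=\mathbb E\log(P/Q).
$$

The weights $Q$ may sum to less than one over valid trajectories, because separately drawn sets need not form a partition. Directly from the definitions,

$$
D_N^{\rm joint}=D_N^{\rm val}+\mathbb E\log\prod_{t=0}^{T-1}\frac{\tau_t(S_t\mid\mathbf x_{t+1})}{P(S_t\mid\mathbf x_{b(t)})}. \tag{3}
$$

We call the last term the *timing error*.

## 3 Method

We compare the timing error with the total correlation (Watanabe, 1960) of the revealed sets,

$$
C=\sum_{t=0}^{T-1}H(S_t)-H(S).
$$

**Why Do the Segments Disappear?** Under a fixed schedule, the numerator in Eq. (3) multiplies out to the probability of $S$. The denominator contributes the entropies $H(S_t\mid\mathbf x_{b(t)})$. Dropping their conditioning leaves $C$, which involves neither the denoiser nor $N$.

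**Why One Nat per Token?** Consider a token that is revealed at step $t$ with probability $p_t$. We can describe its reveal time directly, or answer a separate yes/no question at every step. The "yes" answers cost exactly the entropy of the reveal time. The "no" answers cost $\sum_t(1-p_t)\log\frac1{1-p_t}\le\sum_t p_t=1$.

## 4 Theoretical Analysis

The following statement contains Eq. (1) for both forms of the error. Its complete proof is Appendix A.1.

**Theorem 4.1 (Approximation Error Bound).** *Let $L$ tokens be revealed in $T$ steps, grouped into $N$ equal segments.*

1. *Under every schedule, $D_N^{\rm val}\le L\epsilon_{\rm block}$.*
2. *Under every fixed schedule, $D_N^{\rm joint}\le L+L\epsilon_{\rm block}$.*

*In both cases, the error is also at most $L\log(T/N+1)+L\epsilon_{\rm block}$.*

**Remark 4.2.** The coefficient $1$ of $L$ in part 2 is optimal. Take the uniform schedule with $T=L$, $k_t=1$ and $N=1$, and a denoiser that ignores its input. Then $\epsilon_{\rm block}=0$, and Eq. (3) gives $D_1^{\rm joint}=\log(L^L/L!)=L-O(\log L)$.

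**Remark 4.3.** One could also read each segment factor in Section 3.2.2 of Wang et al. (2025) as including the probability of the set of positions that the segment reveals. Under a fixed schedule, the error is then still at most $L\epsilon_{\rm block}$. Indeed, the product of the $\tau_t$ over a segment is the probability of revealing that set in one particular way, which is no larger than the probability of revealing it at all.

Wang et al. (2025) informally mention top-$k$ selection alongside their timing model, although their formula for $\tau$ does not describe it. Part 1 covers this rule. The joint bound does not extend to it, as we show in Appendix A.2.

**Proposition 4.4 (A Fixed Count Is Not Enough).** *Let $L=T=2N$ with $N\ge200$. There are samplers that reveal exactly one token per step and satisfy*

$$
D_N^{\rm joint}>L\log(T/N+1)+L\epsilon_{\rm block}.
$$

*The schedule can be chosen either to ignore token values or to be top-1 confidence selection.*

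## 5 Related Work, Discussion, and Conclusion

**Analyses of StepMerge.** The estimator, Eq. (1), the split into timing and value terms, and the bound on the value term are due to Wang et al. (2025). Our contribution is the treatment of timing. Their segment lemma bounds the sum of the entropies of a token's reveal indicators by the entropy of its reveal time. Subadditivity gives the opposite inequality: for a token equally likely to appear at either of two steps, these quantities are $2\log2$ and $\log2$. Our proof therefore also repairs that step. Raajesh et al. (2026, Appendix F.1) analyze a variant of StepMerge that scores position selection. They pass through coarsened segment trajectories and control three sources of error, one of which is the drift of the selection probabilities. Our argument uses no coarsened process.

**Entropy Methods.** Ben-Hamu et al. (2025), Lavenant and Zanella (2025), and Chen et al. (2025) bound the error of parallel sampling through the dependence among token values. We apply total correlation to the schedule instead. The device of summing $(1-p)\log\frac1{1-p}\le p$ over marginals is known. For example, it underlies the additive entropy approximation of Anari et al. (2018, Corollary 5.5). None of the results in these papers is needed for our proof.

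**Limitations and Future Work.** We do not characterize all schedules for which the joint bound holds. Like the original theorem, ours uses the worst-case constant $\epsilon_{\rm block}$, which may be large for a trained model.

**Conclusion.** The StepMerge bound follows by forgetting the state from which timing is predicted. Under a fixed schedule, this costs at most one nat per token, however long the segments are.

## A Theoretical Results

### A.1 Proof of Theorem 4.1

We bound the value term, reduce the timing error to $C$, and show that $C\le L$.

**Step 1: Values.** Each position lies in exactly one $S_t$. Hence $\Lambda/\widehat\Lambda$ is a product of $L$ ratios, each at most $e^{\epsilon_{\rm block}}$. This proves part 1.

**Step 2: Forget the state.** A fixed schedule sees only which positions are masked. Summing Eq. (2) over the token values, last revealed first, therefore gives $P(S)=\prod_t\tau_t(S_t\mid\mathbf x_{t+1})$. Conditioning does not increase entropy, so Eq. (3) yields

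$$
D_N^{\rm joint}-D_N^{\rm val}=\sum_tH(S_t\mid\mathbf x_{b(t)})-H(S)\le\sum_tH(S_t)-H(S)=C.
$$

**Step 3: Bound $C$.** For an independent schedule, let $p_t^l=P(l\in S_t)$, so that $\sum_tp_t^l=1$. The reveal times of different positions are independent. Thus

$$
H(S)=\sum_{l,t}p_t^l\log\frac1{p_t^l},
\qquad
H(S_t)=\sum_l\Big[p_t^l\log\frac1{p_t^l}+(1-p_t^l)\log\frac1{1-p_t^l}\Big].
$$

Subtracting and using $\log y\le y-1$,

$$
C=\sum_{l,t}(1-p_t^l)\log\frac1{1-p_t^l}\le\sum_{l,t}p_t^l=L.
$$

For a uniform schedule, $S$ is uniform on $L!/\prod_tk_t!$ ordered partitions, and $S_t$ takes $\binom L{k_t}\le L^{k_t}/k_t!$ values. Thus $C\le\log(L^L/L!)\le L$, since $L^L/L!$ is one term of the series for $e^L$. Together with Steps 1 and 2, this proves part 2.

Finally, if $N=T$, then $b(t)=t+1$ and both errors vanish. Otherwise $T/N\ge2$, so $L<L\log3\le L\log(T/N+1)$, and Eq. (1) follows. ∎

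### A.2 Proof of Proposition 4.4

Each segment has two steps. Index the segments by $i=1,\dots,N$ so that segment $i$ starts with $2i$ masks. The first step of a segment contributes nothing to the timing error, because $b(t)=t+1$ there. In both examples, the second position is a function of the state just before it is revealed. Since $D_N^{\rm val}\ge0$, Eq. (3) gives

$$
D_N^{\rm joint}\ge\sum_{i=1}^N h_i,
$$

where $h_i$ is the entropy of the second position of segment $i$ given the starting state of that segment. We use $N!\ge(N/e)^N$ in both examples.

**A schedule that ignores values.** Group the positions into $N$ pairs. If a pair is half revealed, select its other position. Otherwise, select a uniformly random masked position. Let the denoiser be uniform, so that $\epsilon_{\rm block}=0$. Given the start of segment $i$, its second position is uniform on $2i$ choices. Therefore

$$
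D_N^{\rm joint}\ge\log(2^NN!)\ge N\log\frac{2N}e>N\log9=L\log3.
$$

**Top-1 confidence selection.** Take the vocabulary $\{0,\dots,2L-1\}$. In a state with $M$ masks, number the masked positions $0,\dots,M-1$ from left to right. Call a position *favored* if its number equals the sum of the revealed tokens modulo $M$.

At the favored position, the denoiser gives probability $\frac2{3L}$ to each token $v<L$ and $\frac1{3L}$ to each token $v\ge L$. At the other masked positions it is uniform. The favored position has the strictly largest maximum probability, so top-1 confidence selection always picks it. All token probabilities lie in $[\frac1{3L},\frac2{3L}]$, so $\epsilon_{\rm block}\le\log2$.

Given the start of segment $i$, its first revealed token is uniform on the residues modulo $L$, and it is uniform within each half of the vocabulary. Put $m=2i-1$. Each half consists of $L$ consecutive integers, so each residue modulo $m$ has probability at most $\lceil L/m\rceil/L\le2/m\le2/i$. These residues correspond bijectively to the $m$ possible second positions. Hence $h_i\ge\log(i/2)$, and for $N\ge200$,

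$$
D_N^{\rm joint}\ge\log\frac{N!}{2^N}\ge N\log\frac N{2e}>N\log36=L\log3+L\log2\ge L\log3+L\epsilon_{\rm block}.
$$

Since $T/N+1=3$, both examples violate Eq. (1). ∎
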